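# A one-step proof of the residual bound for group orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Fawzi's thesis on geometric group sparsity, which bounds the residual $r_l$ of Group Orthogonal Matching Pursuit after $l$ iterations. Earlier proofs of such bounds estimate the progress of every iteration and then accumulate it. We show that it is enough to examine the one iteration $k\le l$ at which $k\|r_k\|_2^2$ is largest. The proof takes three displayed lines and a one-line bound on the norm of a block. It improves the constant of the theorem and removes its restriction on the coherence. Changing one inequality extends it to noisy signals and to the pruned algorithm.

## 1 Introduction

Structured sparse models describe a signal by a few groups of atoms. In the model of Fawzi [1], these groups are translated, rotated and scaled copies of some templates, and Group Orthogonal Matching Pursuit (GOMP) selects one copy per iteration. Since copies can overlap, a signal may have several decompositions, and the guarantee for GOMP concerns the approximation error. Theorem 3 of [1] gives, for the algorithm without pruning and for an intra-structure coherence $\mu_{IS}<1$,

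$$
\|r_l\|_2\le \frac{\|x\|_{(2,1)}}{\sqrt{l\,(1-\mu_{IS})}}. \tag{1}
$$

This is the form reached by the argument in [1, Appendix B.2]. It implies the form with $1-\mu_{IS}$ outside the square root.

In this note, we give a simpler proof of Eq. (1), with $1/(1-\mu_{IS})$ improved to $1+\mu_{IS}$. The proof involves two consecutive residuals and one selected block. It needs no step length, no lemma on recursive sequences and no sum over the iterations.

Section 2 reviews the earlier proofs, and section 3 fixes the signal model. Section 4 contains the algorithm, the proof, two extensions and a comparison with earlier work. Section 5 concludes. The appendix shows that the new constant is optimal for general blocks, and is not used in the proof.

## 2 A short tour of residual bounds for greedy algorithms

### 2.1 Recursive inequalities

The model for Eq. (1) is the theorem of DeVore and Temlyakov [2, Theorem 3.7] on Orthogonal Matching Pursuit (OMP). A compact proof is given by Barron, Cohen, Dahmen and DeVore [3, Theorem 2.1]. One compares the new residual with a trial vector, obtained by moving along the selected atom, and bounds the correlation of that atom from below. For $a_k=\|r_k\|_2^2$ and a suitable constant $A$, this yields

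$$
a_k\le a_{k-1}\left(1-\frac{a_{k-1}}{A}\right). \tag{2}
$$

One then checks that $a_0\le A$ and solves Eq. (2) by an induction with two cases [2, Lemma 3.4]. The proof in [1] carries out this plan for blocks.

A well-known variant converts Eq. (2) into $1/a_k-1/a_{k-1}\ge 1/A$ and sums over $k$. Recent examples are [4, Lemma 3.5] and [5, Theorem 2.5]. The analysis of relaxed algorithms, which goes back to Jones [6], also rests on a trial vector and a recurrence [3, Theorem 2.2].

### 2.2 Rescaled residuals

Li and Zhang [4] recently proved entropy bounds for the Chebyshev greedy algorithm in $L_p$, $2<p<\infty$, using normalized dual functionals. Read at $p=2$, their Eqs. (2.20)–(2.27) contain another proof of the OMP bound. The vectors $r_k/\|r_k\|_2^2$ have orthogonal increments, the greedy rule bounds each increment from below, and the squared lengths telescope. This is the most economical earlier argument that we know of.

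## 3 Problem formulation

Let $D=[\phi_1|\dots|\phi_K]$ be a dictionary of unit vectors in $\mathbb R^N$. A *block* is a matrix whose columns are atoms, and its first column is its *root*. We fix a finite family $\mathcal B$ of blocks, with arbitrary overlaps. In [1], $\mathcal B$ contains one block $\Phi_{G,\gamma}$ for each semantic structure $G$ and each root parameter $\gamma$. Our proof does not use this geometry.

We consider signals of the form

$$
s=M_1x_1+\dots+M_Lx_L,\qquad M_1,\dots,M_L\in\mathcal B, \tag{3}
$$

and we write $\|x\|_{(2,1)}=\sum_{j=1}^L\|x_j\|_2$. Every $L$-decomposable signal of [1] has this form. If there are several such decompositions, any of them may be used. The transpose of $M$ is denoted by $M^*$.

## 4 Group orthogonal matching pursuit (GOMP)

### 4.1 Intuition

Suppose that some iteration removes only a small fraction of the residual energy. Then the best block, and hence every block, is nearly orthogonal to the residual. Since the signal is made of blocks, the residual must already be small.

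We therefore need one slow iteration, and a way to carry its bound to iteration $l$. The peak of $k\|r_k\|_2^2$ provides both. Comparison with $k-1$ shows that the peak iteration removes at most a fraction $1/k$ of the energy. Comparison with $l$ carries the bound to the end.

### 4.2 Description

GOMP [1, Algorithm 2] takes a margin $\delta\ge1$ and starts from $r_0=s$ and $V_0=\{0\}$. Iteration $k\ge1$ has three steps.

1. **Pruning.** Form $\mathcal I=\{i:|\langle\phi_i,r_{k-1}\rangle|\ge\|D^*r_{k-1}\|_\infty/\delta\}$.
2. **Selection.** Among the blocks whose root is indexed by $\mathcal I$, choose a block $M$ that maximizes $\|M^*r_{k-1}\|_2$.
3. **Update.** Let $V_k$ be spanned by $V_{k-1}$ and the columns of $M$. Let $r_k$ be $s$ minus its orthogonal projection onto $V_k$.

When $|\mathcal I|=K$, all blocks compete, as in Block OMP [7]. Ties may be broken arbitrarily, and we allow any number of iterations. The update guarantees that

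$$
r_k\perp V_k,\qquad s-r_k\in V_k,\qquad r_{k-1}-r_k\in V_k. \tag{4}
$$

The last relation follows from the second, because $V_{k-1}\subseteq V_k$.

### 4.3 Approximation error

#### 4.3.1 Intra-structure coherence

**Definition 1** ([1]). Writing $\psi_1,\psi_2,\dots$ for the columns of a block $M$, we set

$$
\mu_{IS}=\max_{M\in\mathcal B}\ \max_i\ \sum_{j\ne i}|\langle\psi_i,\psi_j\rangle|.
$$

Definition 7 of [1] uses only one block per structure, which gives the same number in that setting. Indeed, inner products are identified there with integrals over the plane, and a change of variables shows that normalized translations, rotations and scalings preserve them.

For every block $M$ and every vector $z$,

$$
\|Mz\|_2^2\le\sum_{i,j}|\langle\psi_i,\psi_j\rangle|\,\frac{z_i^2+z_j^2}{2}\le(1+\mu_{IS})\|z\|_2^2. \tag{5}
$$

This is the classical row-sum bound. It says that $M$, and therefore $M^*$, has operator norm at most $\sqrt{1+\mu_{IS}}$.

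#### 4.3.2 Error in approximation

**Theorem 1** (Residual bound for GOMP). *Let $s$ satisfy Eq. (3), and suppose that $|\mathcal I|=K$ at every iteration. Then, for all $l\ge1$,*

$$
\|r_l\|_2\le\sqrt{\frac{1+\mu_{IS}}{l}}\ \|x\|_{(2,1)}.
$$

**Proof.** Choose $k\in\{1,\dots,l\}$ that maximizes $k\|r_k\|_2^2$. Then $k\|r_k\|_2^2\ge(k-1)\|r_{k-1}\|_2^2$, trivially so if $k=1$. By Eq. (4) and Pythagoras' theorem,

$$
k\|r_{k-1}-r_k\|_2^2=k\|r_{k-1}\|_2^2-k\|r_k\|_2^2\le\|r_{k-1}\|_2^2. \tag{6}
$$

Let $M$ be the block selected at iteration $k$, and put $X=\|x\|_{(2,1)}$. Then

$$
\|r_{k-1}\|_2^2
\overset{(a)}{=}\langle s,r_{k-1}\rangle
\overset{(b)}{\le}X\|M^*r_{k-1}\|_2
\overset{(c)}{=}X\|M^*(r_{k-1}-r_k)\|_2
\overset{(d)}{\le}X\sqrt{\frac{1+\mu_{IS}}{k}}\,\|r_{k-1}\|_2. \tag{7}
$$

Here (a) and (c) follow from Eq. (4), and (d) follows from Eqs. (5) and (6). For (b), the Cauchy–Schwarz inequality and the selection rule give $\langle M_jx_j,r_{k-1}\rangle\le\|x_j\|_2\|M_j^*r_{k-1}\|_2\le\|x_j\|_2\|M^*r_{k-1}\|_2$ for each $j$.

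The choice of $k$, the equality in Eq. (6), and Eq. (7) now give, in this order,

$$
l\|r_l\|_2^2\le k\|r_k\|_2^2\le k\|r_{k-1}\|_2^2\le(1+\mu_{IS})X^2. \qquad\square
$$

If $\mu_{IS}<1$, then $1+\mu_{IS}\le1/(1-\mu_{IS})$. Theorem 1 therefore implies Eq. (1), and with it Theorem 3 of [1]. It also remains valid when $\mu_{IS}\ge1$.

Looking at a single iteration costs nothing in the constant.

**Proposition 1.** *For every $\mu\in[0,1)$ and every $C<1+\mu$, there exist a family of blocks with $\mu_{IS}=\mu$, a signal of the form (3) and an integer $l$ such that GOMP without pruning satisfies $l\|r_l\|_2^2>C\|x\|_{(2,1)}^2$.*

The example is given in Appendix A.

### 4.4 Noise and pruning

Eq. (6) depends neither on the signal model nor on the selection rule. Both enter the proof only through inequality (b), so they are easy to change. We keep the same $k$ and $M$.

**Proposition 2** (Noisy signals). *Let $s=M_1x_1+\dots+M_Lx_L+e$ with $e\in\mathbb R^N$, and suppose that $|\mathcal I|=K$ at every iteration. Then, for all $l\ge1$,*

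$$
\|r_l\|_2\le\|e\|_2+\sqrt{\frac{1+\mu_{IS}}{l}}\ \|x\|_{(2,1)}.
$$

**Proof.** The right-hand side of (b) gains the term $\|e\|_2\|r_{k-1}\|_2$. Hence

$$
\sqrt l\,\|r_l\|_2\le\sqrt k\,\|r_{k-1}\|_2\le\sqrt k\,\|e\|_2+\sqrt{1+\mu_{IS}}\,\|x\|_{(2,1)}.
$$

Divide by $\sqrt l$ and use $k\le l$. $\square$

For blocks of one atom, the bound reads $\|e\|_2+\|x\|_1/\sqrt l$. The corresponding bound for OMP in [3, Eq. (2.32)] has a factor 2 in the second term, and the factor 1 is obtained there for a relaxed algorithm [3, Eq. (2.41)]. The squared estimate [3, Eq. (2.31)] remains better when the noise dominates.

**Proposition 3** (Arbitrary margin). *Suppose, as in [1], that every atom is the root of some block. If $s=Dx$, then for every $\delta\ge1$ and all $l\ge1$,*

$$
\|r_l\|_2\le\sqrt{\frac{1+\mu_{IS}}{l}}\ \|x\|_1.
$$

**Proof.** An atom of largest correlation with $r_{k-1}$ survives the pruning, so a block containing it competes in the selection. Thus $\|M^*r_{k-1}\|_2\ge\|D^*r_{k-1}\|_\infty$. Since $\langle s,r_{k-1}\rangle\le\|x\|_1\|D^*r_{k-1}\|_\infty$, inequality (b) holds with $X=\|x\|_1$. The rest of the proof is unchanged. $\square$

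### 4.5 Discussion

Several ingredients of the proof are inherited. Steps (a) and (b) come from [2], in the block form used in [1]. Step (c) is the usual orthogonality of OMP, and Li and Zhang use it in the same way for rescaled residuals [4, Eq. (2.27)]. Maximizing a weighted quantity is a standard device in analysis. Here it can be viewed as an extremal form of the case distinction in [2, Lemma 3.4].

Our contribution is to apply this choice directly to the residuals. It gives the linear estimate $\|r_{k-1}-r_k\|_2\le\|r_{k-1}\|_2/\sqrt k$, which closes the chain in Eq. (7) at once. Table 1 lists what each argument needs beyond orthogonality, steps (a) and (b), and a bound on the norm of a block.

| | Induction [1, 2, 3] | Reciprocals [4, Lemma 3.5] | Rescaled residuals [4, §2.3] | This note |
|---|---|---|---|---|
| Trial vector and step length | yes | yes | no | no |
| Quadratic recurrence | yes | yes | no | no |
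| Separate bound on the initial energy | yes | no | no | no |
| Change of variables | no | yes | yes | no |
| Passage to iteration $l$ | induction with two cases | telescoping sum | telescoping sum | one maximizer |

*Table 1: Ingredients of the different proofs.*

The earlier proofs are already short, so the saving is one of ingredients more than of pages. Dropping the trial vector also explains the better constant. The factor $1-\mu_{IS}$ in [1] comes from testing $r_{k-1}-MM^*r_{k-1}$, whose unit step can overshoot when the atoms of $M$ are correlated.

## 5 Conclusion and future work

We have derived the residual bound for GOMP from the single iteration at which $k\|r_k\|_2^2$ peaks. The argument gives the constant $\sqrt{1+\mu_{IS}}$ for every value of the coherence, and it covers noise and pruning with a change to one inequality. The example behind Proposition 1 uses general blocks. We do not know whether the constant can be lowered for blocks generated by the similitudes of the plane.

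## A Proof of Proposition 1

As in the lower bound of [2], we use a signal with two components that the algorithm does not select.

**Step 1: the signal.** Fix an integer $n\ge1$, and put $l=n^2$ and $\lambda=n/(n+1)$. With $e_1,\dots,e_{l+2}$ orthonormal, define

$$
c_j=\frac{\lambda}{n+j},\qquad v_k=\sum_{j=k+1}^{l}c_je_j+\frac{\lambda}{\sqrt{n+l}}\,e_{l+1}\quad(0\le k\le l),\qquad s=v_0.
$$

Since $(n+j)^{-2}<(n+j-1)^{-1}-(n+j)^{-1}$, we have for $1\le k\le l$

$$
\|v_{k-1}\|_2^2<\frac{\lambda^2}{n+k-1}\le c_k. \tag{8}
$$

In particular $\|s\|_2<1$. Hence $s$ is the average of the two unit vectors $g_\pm=s\pm\sqrt{1-\|s\|_2^2}\,e_{l+2}$.

**Step 2: the blocks.** Let $\alpha=\sqrt{(1+\mu)/2}$ and $\beta=\sqrt{(1-\mu)/2}$. For each $g\in\{e_1,\dots,e_l,g_+,g_-\}$, adjoin a new orthonormal direction $w_g$ and form

$$
M_g=[\,\alpha g+\beta w_g\ |\ \alpha g-\beta w_g\,].
$$

The two columns are unit vectors with inner product $\mu$, so $\mu_{IS}=\mu$. With $z=(1,1)^*/(4\alpha)$, we have $s=M_{g_+}z+M_{g_-}z$. For this decomposition, $\|x\|_{(2,1)}^2=1/(1+\mu)$.

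**Step 3: the run.** Suppose that the first $k-1$ selected blocks are $M_{e_1},\dots,M_{e_{k-1}}$, where $k\le l$. Then $V_{k-1}$ is spanned by the $e_j$ and $w_{e_j}$ with $j<k$, so $r_{k-1}=v_{k-1}$. The score of $M_g$ is $\sqrt{1+\mu}\,|\langle g,v_{k-1}\rangle|$.

This inner product equals $0$ for $g=e_j$ with $j<k$, equals $c_j$ for $g=e_j$ with $j\ge k$, and equals $\|v_{k-1}\|_2^2$ for $g=g_\pm$. Since the $c_j$ decrease strictly, Eq. (8) shows that $M_{e_k}$ is the unique maximizer. By induction, $r_l=v_l$, and

$$
l\|r_l\|_2^2=\frac{\lambda^2l}{n+l}=\lambda^3(1+\mu)\|x\|_{(2,1)}^2.
$$

As $\lambda\to1$ when $n\to\infty$, the proposition follows. $\square$
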